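# Idle Time of Networked Agents and the Exact Condition for Linear Growth in Last-Passage Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The diffusion-AVRG algorithm of [1] equalizes the work done in each iteration, because an agent that pauses makes its neighbors wait. This paper determines how much time such waiting costs. For rings, grids, tori and other $d$-dimensional networks of any size, and for independent computation times with an arbitrary common distribution, we find the time per iteration up to constant factors. It stays bounded as the network grows if and only if the computation time $X$ satisfies
$$\int_0^\infty x^{d/(d+2)}\,\mathbb P(X>x)^{2/(d+2)}\,dx<\infty .$$
The case $d=1$ decides whether any connected topology can scale. We show that the same condition is necessary and sufficient for linear growth of directed last-passage percolation and of greedy lattice animals in $\mathbb Z^{d+1}$, closing a gap that dates from 1993. We also give bounds for arbitrary networks. In particular, on a torus of $K$ agents with coprime data sizes of order $N$, an iteration of diffusion-SVRG is slower than one of diffusion-AVRG by a factor of order $\min\{K,N^{d/(d+1)}\}$.

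**Index Terms**—diffusion strategy, idle time, stragglers, unbalanced data, last-passage percolation, greedy lattice animals

## I. Introduction and Motivation

Decentralized learning algorithms are usually compared by the number of iterations they need. Their running time also depends on how long an iteration takes, and this is a property of the whole network. An agent cannot begin its next update until its neighbors have sent their current ones. A delay at one agent therefore travels outward, one hop per iteration, and combines with delays that start elsewhere.

Yuan, Ying, Liu and Sayed [1] base two design decisions on the cost of waiting. They avoid a master node, partly because a master must wait for its slowest worker. They also prefer the amortized gradient AVRG [2] to SVRG [3], because agents with unequal amounts of data would compute their full gradients at different moments and keep interrupting one another.

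Both arguments are qualitative, and they lead to the question studied here. How much time does a locally synchronized network lose, and exactly how uneven may the work be if the loss is to stay bounded as the network grows?

### A. Problem Formulation

Consider a connected undirected network of $K\ge2$ nodes. Let $\mathcal N_k$ consist of node $k$ and its neighbors, and let $X_{k,i}\ge0$ be the duration of the local work of node $k$ in iteration $i$. The time $T_{k,i}$ at which node $k$ releases its $i$-th message obeys
$$T_{k,0}=0,\qquad T_{k,i}=X_{k,i}+\max_{\ell\in\mathcal N_k}T_{\ell,i-1}.\tag{1}$$
This recursion describes exact diffusion, diffusion-AVRG, diffusion-SVRG, and any other method in which each iteration waits for all neighbors. A fixed transmission time can be included in $X_{k,i}$. The *time per iteration* is
$$\Gamma\triangleq\lim_{n\to\infty}\frac{\mathbb E\,T_n}{n},\qquad T_n\triangleq\max_kT_{k,n}.\tag{2}$$
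Except in Section IV, we use the following model.

**Assumption 1.** The $X_{k,i}$ are independent copies of a random variable $X\ge0$ with $0<\mathbb EX<\infty$. ∎

Each node is then idle for a fraction $1-\mathbb EX/\Gamma$ of the time. A sequence of networks with $K\to\infty$ is called *scalable* if $\Gamma$ stays bounded along it.

### B. Related Work

The analyses of amortized variance reduction in [1], [2], [4] count iterations or gradients. Running times of asynchronous decentralized methods are studied in [5], and those of globally synchronized methods in [6]. Recursion (1) belongs to the theory of max-plus systems [7]. Its speed has been studied for network synchronizers [8] and for distributed learning [9]. For related queueing networks with heavy tails, [10] gives a sufficient condition for scalability, and [11] gives criteria that compare the tail index with a dimension of the network.

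On a $d$-dimensional lattice, (1) is directed last-passage percolation in dimension $D=d+1$, and scalability corresponds to linear growth of the passage time. The question of which distributions give linear growth goes back to the work of Cox, Gandolfi, Griffin and Kesten [12] on greedy lattice animals and paths. The condition $\mathbb EX^D<\infty$ is necessary, while $\mathbb EX^D(\ln^+X)^{D+\epsilon}<\infty$ is sufficient [12], [13]. Martin [14], [15] weakened the sufficient condition to $\int_0^\infty\mathbb P(X>x)^{1/D}dx<\infty$.

The closest work is that of Ganguly, Ginsburg and Nam [16]. For the tail $x^{-2}$ in the plane, they proved a lower bound of order $n(\ln n)^{3/4}$, up to a $\ln\ln n$ factor, whereas Martin's argument gives the upper bound $n\ln n$. They also treated higher dimensions, and showed that a finite second moment does not imply linear growth in the plane. To our knowledge, no necessary and sufficient condition was known.

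Our lower bound develops an idea used in [16], and earlier in the matching problem [17], [18]: a curve is perturbed by small slopes on many scales. Our upper bound adds up detours across scales, in the spirit of Jones's traveling salesman theorem [19]. First-moment estimates for constrained paths through a single point process appear in [20].

### C. Contribution

First, we determine $\Gamma$ up to constant factors on $d$-dimensional networks, uniformly in the size of the network and the distribution of $X$ (Theorem 1). This yields an exact test for scalability (Corollary 1). The main new ingredient is an upper bound in which delays of all sizes compete for one budget of path length.

Second, we determine $\Gamma$ up to logarithmic factors on every connected network (Theorem 2), and quantify the loss that [1] attributes to diffusion-SVRG (Theorem 3).

Third, we obtain the necessary and sufficient condition for linear growth of last-passage percolation, greedy lattice paths and greedy lattice animals in every dimension $D\geq2$ (Theorem 4). At the critical tail, this identifies the exact order of the logarithmic correction.

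**Notation.** The symbols $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, under Assumption 2 below, on $\Lambda$. We write $f\asymp g$ when $cg\le f\le Cg$. The Euclidean norm is $\|\cdot\|$. For an integer $r\ge1$, $V(r)$ is the largest number of nodes in a ball of radius $r$ hops.

## II. Two Key Components

The analysis uses a representation of (1) by walks, and a description of the distribution of $X$ by its expected maxima.

### A. Critical Walks

A *walk* is a sequence of nodes with $k_{i+1}\in\mathcal N_{k_i}$. Unrolling (1) gives
$$T_n=\max_{\text{walks}}\ \sum_{i=1}^nX_{k_i,i}.\tag{3}$$
Suppose the array $(X_{k,i})$ is stationary in $i$. Then $\mathbb ET_n$ is subadditive, so the limit (2) exists and
$$\Gamma=\inf_{n\ge1}\mathbb ET_n/n.\tag{4}$$
Under Assumption 1, $\Gamma$ is also the almost sure limit of $T_n/n$, by Kingman's theorem [21].

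Any two nodes of a ball $\mathcal B$ of radius $r$ are within $2r$ hops. A walk can therefore visit one freely chosen pair $(k,i)$ in each of the windows $\mathcal B\times(3rh,\,3rh+r]$, $h=0,1,\dots$. Hence
$$\Gamma\ge\frac1{3r}\,\mathbb E\max_{k\in\mathcal B,\ 1\le i\le r}X_{k,i}.\tag{5}$$

### B. Expected Maxima

Let $M(n)$ be the expected maximum of $n$ independent copies of $X$. A master with $K$ workers corresponds to the complete graph, for which $\Gamma=M(K)$. We have $M(n)\le M(nn')\le n'M(n)$. Since $1-(1-p)^n$ lies between $\frac12\min\{1,np\}$ and $\min\{1,np\}$, we also have
$$M(n)\le\int_0^\infty\min\{1,n\,\mathbb P(X>x)\}\,dx\le2M(n).\tag{6}$$

For an integer $d\ge1$, put
$$D\triangleq d+1,\qquad q\triangleq\frac{2D}{D+1}\in(1,2),\tag{7}$$
$$b_s\triangleq\frac{M(2^{sD})}{2^s},\qquad \Psi(m)\triangleq\Big(\sum_{s\ge0:\ 2^s\le m}b_s^q\Big)^{1/q}.\tag{8}$$
Thus $b_s$ is the expected longest delay in a space-time cube of side $2^s$, spread over $2^s$ iterations. From $b_{s+1}\le2^db_s$ we get
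$$\Psi(2m)\le(1+2^d)\Psi(m),\qquad m\ge1.\tag{9}$$
Lemma 1 will show that $\Psi(\infty)$ is comparable to the Lorentz quasi-norm
$$\|X\|_*\triangleq\Big(\int_0^\infty x^{q-1}\,\mathbb P(X>x)^{q/D}\,dx\Big)^{1/q}.\tag{10}$$

## III. Idle Time for Identically Distributed Workloads

### A. Networks of Dimension $d$

**Assumption 2.** For some integers $d,m,\Lambda\ge1$:

(i) there is an injection $\psi$ from $\{0,\dots,m\}^d$ to the nodes that sends adjacent lattice points to nodes at most $\Lambda$ hops apart;

(ii) there is an injection $\varphi$ from the nodes to $\{0,\dots,\Lambda m\}^d$ that sends neighbors to points at distance at most $\Lambda$. ∎

A grid of side $m+1$ satisfies this assumption with $\Lambda=1$. A ring or torus satisfies it with $\Lambda=2$: to define $\varphi$, list each coordinate in the order $0,m,1,m-1,\dots$. Adding links of bounded range only changes $\Lambda$.

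**Theorem 1 (Time per Iteration).** *Under Assumptions 1 and 2,*
$$c\,\Psi(m)\le\Gamma\le C\,\Psi(m),\tag{11}$$
*where $c$ and $C$ depend only on $d$ and $\Lambda$.* ∎

Appendix A proves the theorem from four lemmas, which are established in Appendices B–E.

**Sketch of the Proof.** Suppose a walk changes its velocity by about $v_s$ in order to reach the delays that belong to scale $s$. It then gains about $b_sv_s^{d/D}$ per iteration. Velocity changes on different scales can be made orthogonal, so the limit of one hop per iteration amounts to a bound on $\sum_sv_s^2$. Maximizing $\sum_sb_sv_s^{d/D}$ under this constraint gives the $\ell_q$ norm in (8).

For the converse, keep only the points of a walk whose delay exceeds $2^j$, and join them by straight segments. The resulting polygons get shorter as $j$ increases, and the differences of their lengths add up to at most the length of the walk. A first-moment calculation bounds the number of points that can be collected with a given amount of extra length. Summing over $j$ then uses the length of the walk only once. ∎

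**Corollary 1 (Scalability Test).** *Let Assumption 1 hold.*

*(a) A sequence of networks satisfying Assumption 2, with $d,\Lambda$ fixed and $m\to\infty$, is scalable if and only if*
$$\int_0^\infty x^{d/(d+2)}\,\mathbb P(X>x)^{2/(d+2)}\,dx<\infty.\tag{12}$$

*(b) A scalable sequence of connected networks, of any topology, exists if and only if $\int_0^\infty x^{1/3}\,\mathbb P(X>x)^{2/3}dx<\infty$.*

*(c) Both statements remain true if, for a fixed $\Delta\ge1$, iteration $i$ at a node waits only for its own iteration $i-1$ and for iteration $i-\Delta$ at its neighbors.* ∎

### B. Arbitrary Networks

For a general network, let $S$ be the least integer $s\ge0$ with $V(2^s)=K$, and define
$$\beta_s\triangleq2^{-s}M\big(2^sV(2^s)\big),\qquad A\triangleq\max_{r\ge1}\frac{V(2r)}{V(r)}\le K.$$

**Theorem 2 (Arbitrary Topology).** *Under Assumption 1, every connected network satisfies*
$$\frac13\max_{s\le S}\beta_s\le\Gamma\le40\ln(2A)\sum_{s\le S}\beta_s.\tag{13}$$
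∎

The proof is in Appendix F. The two sides of (13) differ by a factor $O(\ln^2K)$. They place $\Gamma$ between the $\ell_\infty$ norm and the $\ell_1$ norm of one sequence. On grids and tori $\beta_s\asymp b_s$ for $s\le S$, and Theorem 1 identifies the correct norm.

## IV. Idle Time for Unbalanced Data Distributions

We now consider delays that the algorithm itself creates. Let node $k$ hold $N_k$ samples, and let one sample gradient take one unit of time. Diffusion-SVRG [1, Algorithm 5] evaluates two sample gradients per iteration, and a full local gradient at the start of each local epoch. Hence
$$X_{k,i}=2+N_k\,\mathbb 1\{N_k\text{ divides }i-1\}.\tag{14}$$
In the *loopless* version, modeled on [22], the indicators are replaced by independent Bernoulli variables with means $1/N_k$. In both versions the average work per iteration is $3$.

**Theorem 3 (Idle Time of Diffusion-SVRG).** *Consider any connected network with $2\le N\le N_k\le2N$ for all $k$, where $N$ is an integer. Let $r_N$ be the least integer $r\ge1$ with $rV(r)\ge N$.*

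*(a) If the $N_k$ are pairwise coprime, or if the loopless version is used, then for an absolute constant $C$,*
$$\frac N{8r_N}\le\Gamma\le C\ln(2A)\,\frac N{r_N}.\tag{15}$$

*(b) If the $N_k$ in (14) are merely distinct, then*
$$\Gamma\ge\frac N{15\,\tau\,r_N},\tag{16}$$
*where $\tau=N^{o(1)}$ is the largest number of divisors of any $N_k$.* ∎

The proof is in Appendix G.

### A. Comparison with Diffusion-AVRG

Diffusion-AVRG has $X_{k,i}=2$, so $\Gamma=2$ for every network and all data sizes. On the other hand, every connected network has $V(r)\ge\min\{r,K\}$. Therefore $r_N\le2\max\{\sqrt N,N/K\}$, and
$$N/r_N\ge\tfrac12\min\{K,\sqrt N\}.\tag{17}$$
No choice of topology removes the loss in Theorem 3. On a $d$-dimensional torus, (15) gives $\Gamma\asymp\min\{K,N^{d/(d+1)}\}$.

This loss is caused by the misalignment of the epochs. If all nodes instead compute their full gradients together, once every $\max_kN_k$ iterations, then $\Gamma\le3$.

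## V. Last-Passage Percolation and Greedy Lattice Animals

Attach independent copies $X_z$ of $X$ to the sites of $\mathbb Z^D$, where $D\ge2$, $X\ge0$ and $0<\mathbb EX<\infty$. Let $G_n$ be the largest total weight in any one of the following classes:

- connected sets of $n$ sites containing the origin (greedy lattice animals);
- self-avoiding paths of $n$ sites starting at the origin (greedy lattice paths);
- such paths whose steps all increase a coordinate (directed last-passage percolation).

**Theorem 4 (Linear Growth).** *In each of the three models, $\mathbb EG_n\asymp n\Psi(n)$ for all $n\ge1$. Moreover, $G_n/n$ converges almost surely to a constant $g\in(0,\infty]$, and*
$$c\,\|X\|_*\le g\le C\,\|X\|_*.\tag{18}$$
*In particular, the growth is linear if and only if*
$$\int_0^\infty x^{(D-1)/(D+1)}\,\mathbb P(X>x)^{2/(D+1)}\,dx<\infty.$$
∎

The proof is in Appendix H.

## VI. Examples

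If $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$ fixed, then $M(n)$ has order $n^{1/\alpha}$. Theorems 1 and 3 give the following orders for $\Gamma$.

| Workload | Master node | Planar torus | Ring |
|---|---|---|---|
| $\alpha=3/2$ | $K^{2/3}$ | $K^{1/2}$ | $K^{1/3}$ |
| $\alpha=2$ | $K^{1/2}$ | $K^{1/4}$ | $(\ln K)^{3/4}$ |
| $\alpha=3$ | $K^{1/3}$ | $(\ln K)^{2/3}$ | $1$ |
| $\alpha=4$ | $K^{1/4}$ | $1$ | $1$ |
| Loopless SVRG | $\min\{K,N\}$ | $\min\{K,N^{2/3}\}$ | $\min\{K,N^{1/2}\}$ |

At the critical tail $\alpha=D$, Theorem 4 gives $\mathbb EG_n\asymp n(\ln n)^{(D+1)/(2D)}$ for $n\geq2$. Thus the planar exponent $3/4$ in the lower bound of [16] is exact.

For tails of order $x^{-D}(\ln x)^{-a}$, the moment condition of [12] requires $a>1$, and Martin's condition holds when $a>D$. By Theorem 4, the growth is linear exactly when $a>(D+1)/2$.

## VII. Conclusion

On $d$-dimensional networks, the cost of local synchronization is the $\ell_q$ norm, over scales, of the longest delay per iteration, with $q=(2d+2)/(d+2)$. This gives an exact test for scalability and settles the condition for linear growth in the corresponding lattice models. For arbitrary topologies our bounds leave logarithmic factors, and a constant-factor formula remains open. The results concern synchronous methods and methods with bounded staleness. They do not restrict fully asynchronous methods.

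## Appendix A: Proof of Theorem 1

We compare the network with two lattice problems. Undirected tours give the upper bound (Lemmas 2 and 3), and directed loops give the lower bound (Lemma 4). In Appendices A–E, the sites $z\in\mathbb Z^D$ carry independent copies $X_z$ of $X$.

### A. Levels and Scales

For $j\in\mathbb Z$ and integers $s\ge0$, let
$$p_j\triangleq\mathbb P(X>2^j),\qquad a_j\triangleq2^jp_j^{1/D},\qquad\mathcal J_s\triangleq\{j:\ 2^{-s}\le p_j^{1/D}<2^{1-s}\}.$$
The sets $\mathcal J_s$ partition $\{j:p_j>0\}$.

**Lemma 1 (Maxima and Tails).** *For every $s\ge0$,*
$$2^j\le2^{s+1}b_s\quad(j\in\mathcal J_s),\qquad\sum_{j\in\mathcal J_s}a_j\le8b_s.\tag{19}$$
*Moreover, $\Psi(\infty)\asymp\|X\|_*$.*

**Proof.** See Appendix B. ∎

### B. Tours

For sites $z,z',z_1,\dots,z_h$, let $\mathrm{ex}(z,z_1,\dots,z_h,z')$ be the length of the polygonal line through them in the listed order, minus $\|z'-z\|$.

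**Lemma 2 (Insertion).** *There is $c_0=c_0(D)>0$ with the following property. If $0<\eta\le\theta\le1$ and $0\le\lambda\le c_0\theta^D(\eta/\theta)^{(D+1)/2}$, then for all $z,z'\in\mathbb Z^D$,*
$$\sum_{h\ge0}\lambda^h\sum_{z_1,\dots,z_h\in\mathbb Z^D}e^{-\theta\,\mathrm{ex}(z,z_1,\dots,z_h,z')}\le2e^{\eta\|z'-z\|}.\tag{20}$$

**Proof.** See Appendix C. ∎

A *tour* is a finite, possibly empty, sequence $\pi=(z_1,\dots,z_h)$ of distinct sites. Its length is the Euclidean length of the closed polygon $0,z_1,\dots,z_h,0$. Let $W(n)$ be the maximum of $\sum_{z\in\pi}X_z$ over tours of length at most $n$.

**Lemma 3 (Upper Bound).** *If $n=2^I$ with $I\ge0$ an integer, then $\mathbb EW(n)\le Cn\Psi(n)$.*

**Proof.** See Appendix D. ∎

By (9) and monotonicity, the same bound holds for all real $n\ge1$.

### C. Loops

Write the sites as $(t,u)\in\mathbb Z\times\mathbb Z^d$. A *loop* of duration $n$ is a sequence $u_0,\dots,u_n\in\mathbb Z^d$ with $u_0=u_n=0$ and $\|u_t-u_{t-1}\|_1\le1$. Let $L(n)$ be the maximum of $\sum_{t=1}^nX_{(t,u_t)}$ over such loops.

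**Lemma 4 (Lower Bound).** *If $n=2^I$ with $I\ge0$ an integer, then $\mathbb EL(n)\ge cn\Psi(n)$.*

**Proof.** See Appendix E. ∎

### D. Return to the Network

**Proof of Theorem 1.** Let $n$ be the largest power of two not exceeding $m$, so that $\Psi(n)=\Psi(m)$.

For the upper bound, place $X_{k,i}$ at the site $(i,\varphi(k))$, and fill the remaining sites with independent copies of $X$. A walk of $n$ iterations becomes a tour of length at most $2(n+\sqrt d\,\Lambda m)+(1+\Lambda)n\le Cn$. By (3), (4), (9) and Lemma 3,
$$\Gamma\le\mathbb EW(Cn)/n\le C\Psi(m).$$

For the lower bound, note that a loop of duration $n$ satisfies $\|u_t\|_1\le\lfloor n/2\rfloor$. After translation by $u^\circ=\lfloor n/2\rfloor(1,\dots,1)$, it lies in $\{0,\dots,m\}^d$. By Assumption 2(i), some walk is at node $\psi(u_t+u^\circ)$ in iteration $\Lambda t$ for every $t\geq1$. Loops can be concatenated, so
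$$\Gamma\ge\mathbb EL(n)/(\Lambda n)\ge c\Psi(m).$$
This direction does not use Assumption 2(ii). ∎

**Proof of Corollary 1.** Since $q-1=d/(d+2)$ and $q/D=2/(d+2)$, part (a) follows from Theorem 1 and Lemma 1.

In part (b), rings give sufficiency. For necessity we use Sekanina's theorem [23]: the nodes of a finite connected graph can be ordered so that consecutive nodes are at most three hops apart. Every connected network therefore satisfies Assumption 2(i) with $d=1$, $m=K-1$ and $\Lambda=3$, and the lower bound of Theorem 1 applies.

In part (c) the recursion is
$$T'_{k,i}=X_{k,i}+\max\Big\{T'_{k,i-1},\ \max_{\ell\in\mathcal N_k}T'_{\ell,i-\Delta}\Big\},$$
with $T'_{k,i}=0$ for $i\le0$. Induction gives $T'_{k,i}\le T_{k,i}$. Along the iterations $\Delta,2\Delta,\dots$, the new recursion dominates a copy of (1). Its time per iteration thus lies between $\Gamma/\Delta$ and $\Gamma$. ∎

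## Appendix B: Proof of Lemma 1

If $j\in\mathcal J_s$, the integrand in (6) with $n=2^{sD}$ equals $1$ on $[0,2^j]$. This gives the first inequality in (19).

Put $\alpha_s=\sum_{j\in\mathcal J_s}a_j$. A nonempty $\mathcal J_s$ has a largest element $j^*$, and $a_j\le2^{j+1-s}$ on $\mathcal J_s$. Hence
$$\alpha_s\le2^{j^*+2-s}\le\min\{8b_s,\ 4a_{j^*}\}.$$
This proves the second inequality in (19). It also gives $\|a\|_q\le\|\alpha\|_q\le8\|b\|_q$ and $\|\alpha\|_q\le4\|a\|_q$.

Conversely, (6) implies $b_s\le\sum_j2^{j-s}\min\{1,2^{sD}p_j\}$. Let $j\in\mathcal J_{s'}$. If $s\ge s'$, the $j$-th term is at most $2^{s'-s}a_j$. If $s<s'$, it is at most $(2^sp_j^{1/D})^da_j\le2^{s+1-s'}a_j$. Therefore
$$b_s\le2\sum_{s'}2^{-|s-s'|}\alpha_{s'},$$
and Young's convolution inequality gives $\|b\|_q\le6\|\alpha\|_q$.

Thus $\Psi(\infty)=\|b\|_q\asymp\|a\|_q$. Finally, $p_{j+1}\le\mathbb P(X>x)\le p_j$ on $[2^j,2^{j+1}]$, so $\|a\|_q\asymp\|X\|_*$. ∎

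## Appendix C: Proof of Lemma 2

Choose a unit vector $\omega$ with $\omega^{\mathsf T}(z'-z)=\|z'-z\|$, and define
$$f(y)=\exp\big(-\theta\|y\|+(\theta-\eta)\,\omega^{\mathsf T}y\big)\le1,\qquad F=\sum_{y\in\mathbb Z^D}f(y).$$
The steps $y_0,\dots,y_h$ of the polygonal line add up to $z'-z$. Hence
$$e^{-\theta\,\mathrm{ex}(z,z_1,\dots,z_h,z')}=e^{\eta\|z'-z\|}\prod_{l=0}^hf(y_l).$$
Bound the last factor by $1$ and sum over the first $h$ steps. The left side of (20) is then at most $e^{\eta\|z'-z\|}\sum_h(\lambda F)^h$. It remains to ensure $\lambda F\le1/2$.

Let $\sigma=\eta/\theta\in(0,1]$, and write $y=y_\parallel\omega+y_\perp$ with $y_\perp$ orthogonal to $\omega$. Since $(1-\sigma/2)^2+\sigma/4\le1$, the Cauchy–Schwarz inequality gives
$$\|y\|\ge(1-\sigma/2)|y_\parallel|+\tfrac12\sqrt\sigma\,\|y_\perp\|.$$
It follows that
$$f(y)\le\exp\big(-\tfrac12\theta\sigma|y_\parallel|-\tfrac12\theta\sqrt\sigma\,\|y_\perp\|\big).$$
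The function $\ln f$ is $2$-Lipschitz. Comparing each site with the unit cube centered on it, we obtain
$$F\le e^{\sqrt D}\int_{\mathbb R^D}f(y)\,dy\le C(\theta\sigma)^{-1}(\theta\sqrt\sigma)^{-(D-1)}=C\theta^{-D}\sigma^{-(D+1)/2}.$$
Take $c_0=1/(2C)$. ∎

## Appendix D: Proof of Lemma 3

Fix $\epsilon=\epsilon(D)\in(0,1]$ with $e^2(8\epsilon)^D\le c_0$. Both sides of the lemma are homogeneous in $X$, so we may assume $\Psi(n)=\epsilon$. We must show that $\mathbb EW(n)\le Cn$.

*Step 1: Truncation.* Let $J$ be the largest $j\ge0$ with $p_j\ge n^{-D}$, and let $J=-1$ if there is none. Then
$$X_z\le1+\sum_{j=0}^J2^j\,\mathbb 1\{X_z>2^j\}+(X_z-2^{J+1})_+.\tag{21}$$
A tour of length at most $n$ has at most $2n$ sites, so the first term contributes at most $2n$.

All such tours lie in a fixed set of at most $(2n)^D$ sites. Also, $n^D\mathbb P(X>x)<1$ for $x\ge2^{J+1}$. By (6), the expected contribution of the last term is at most
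$$(2n)^D\int_{2^{J+1}}^\infty\mathbb P(X>x)\,dx\le2^{D+1}M(n^D)=2^{D+1}nb_I\le2^{D+1}n.$$
It remains to treat the middle term when $J\ge0$.

*Step 2: Parameters.* Each $j\in\{0,\dots,J\}$ lies in some $\mathcal J_s$ with $s\le I$. By (19),
$$2^J\le2n,\qquad\sum_{j=0}^J\Big(\frac{a_j}{8\epsilon}\Big)^q\le1.\tag{22}$$
Set
$$\theta_j=2^{-j},\qquad\eta_j=2^{-j}\Big(\frac{a_j}{8\epsilon}\Big)^q,\qquad\lambda_j=e^2p_j.$$
Then $0<\eta_j\le\theta_j\le1$. Because $q(D+1)/2=D$,
$$c_0\theta_j^D(\eta_j/\theta_j)^{(D+1)/2}=c_0\,p_j/(8\epsilon)^D\ge\lambda_j.$$
Thus Lemma 2 applies to $(\theta_j,\eta_j,\lambda_j)$.

*Step 3: A first-moment bound.* For a tour $\pi$ and $0\le j\le J$, let $\pi_j$ be the subsequence of its sites with $X_z>2^j$. Let $\pi_{J+1}$ be the empty tour. Denote the number of sites of $\pi_j$ by $\nu_j$ and its length by $l_j$. The triangle inequality gives $l_0\ge\dots\ge l_{J+1}=0$, and $l_0$ is at most the length of $\pi$. Define
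$$\kappa_j=\theta_j(l_j-l_{j+1})+\eta_jl_{j+1}+\nu_{j+1}+1\ge0,$$
$$Z_j=\sum_{\pi:\ \pi=\pi_j}\exp\Big(2\nu_j-\sum_{j'=j}^J\kappa_{j'}\Big),$$
where the sum includes tours of every length. We claim that
$$\mathbb EZ_j\le1.\tag{23}$$

Label each site of a tour in this sum by the largest $j'\le J$ with $X_z>2^{j'}$. The summand is a deterministic function of the labeled tour. The sites of a tour are distinct, so a given labeling occurs with probability at most $\prod_{z\in\pi}p_{\mathrm{label}(z)}$. Therefore $\mathbb EZ_j\le H_j$, where
$$H_j=\sum_{\substack{\text{tours with labels}\\ \text{in }\{j,\dots,J\}}}\ \prod_{z\in\pi}\lambda_{\mathrm{label}(z)}\ \exp\Big(-\sum_{j'=j}^J\kappa_{j'}\Big),\qquad H_{J+1}=1.$$

A labeled tour in $H_j$ is determined by the labeled tour $\pi_{j+1}$, together with the possibly empty strings of sites of label $j$ inserted into its $\nu_{j+1}+1$ edges. The numbers $\kappa_{j'}$ with $j'>j$ do not depend on these strings. The difference $l_j-l_{j+1}$ is the sum of their excess lengths.

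Fix the labeled tour $\pi_{j+1}$, drop the requirement that the inserted sites be distinct, and apply Lemma 2 to each edge. This gives
$$\sum_{\text{strings}}\lambda_j^{\nu_j-\nu_{j+1}}e^{-\kappa_j}\le2^{\nu_{j+1}+1}e^{\eta_jl_{j+1}}\cdot e^{-\eta_jl_{j+1}-\nu_{j+1}-1}\le1.$$
Hence $H_j\le H_{j+1}$, and (23) follows.

*Step 4: Summation over levels.* Let $\pi$ be any tour of length at most $n$, and put $U=\sum_{j=0}^J2^j\nu_j$. The tour $\pi_j$ contributes a term to $Z_j$, and $\ln Z_j\le Z_j$. Thus
$$2\nu_j\le\sum_{j'=j}^J\kappa_{j'}+Z_j.$$
Multiplying by $2^j$ and summing over $j$ gives
$$2U\le\sum_{j=0}^J2^{j+1}\kappa_j+\sum_{j=0}^J2^jZ_j.\tag{24}$$
Since $2^{j+1}\theta_j=2$, the length differences telescope. Using (22),
$$\sum_{j=0}^J2^{j+1}\kappa_j\le2l_0+2n\sum_{j=0}^J\Big(\frac{a_j}{8\epsilon}\Big)^q+U+2^{J+2}\le12n+U.$$
Substituting into (24) yields $U\le12n+\sum_j2^jZ_j$. The right side does not depend on $\pi$, and its expectation is at most $16n$ by (22) and (23). Together with Step 1, this gives $\mathbb EW(n)\le(18+2^{D+1})n$. ∎

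## Appendix E: Proof of Lemma 4

Normalize $X$ so that $\sum_{s=0}^Ib_s^q=1$. We must show that $\mathbb EL(n)\ge cn$. Put $R=64d$ and $s_0=\lceil2\log_2(2R)\rceil$.

*Step 1: One scale.* A loop of duration $r$ can visit any site $(t,u)$ with $1\le t\le r$ and $\|u\|_1\le\min\{t,r-t\}$. There are at least $cr^D$ such sites, so $\mathbb EL(r)\ge cM(r^D)$. Concatenating loops of duration $2^s$ gives $\mathbb EL(n)\ge cnb_s$ for each $s\le I$.

This proves the lemma when $\sum_{I-s_0<s\le I}b_s^q\ge1/6$. From now on we assume the opposite.

*Step 2: Selection of scales.* Let $y_s=M(2^{sD})/4$. Call $s\in\{0,\dots,I-s_0\}$ *good* if $\mathbb P(X>y_s)\ge2^{-(s+2)D}$. If $s$ is not good, splitting the integral in (6) at $y_s$ gives
$$M(2^{sD})\le y_s+2\cdot4^{-D}M(2^{(s+2)D}).$$
This implies $\frac34b_s\le2\cdot4^{-d}b_{s+2}$, and hence $b_s\le\frac23b_{s+2}$. Such scales contribute at most $2/3$ to $\sum_sb_s^q$, so the good scales contribute at least $1/6$. Choosing a residue class modulo $6$, we get a set $\mathcal S$ of good scales, spaced at least $6$ apart, with
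$$\sum_{s\in\mathcal S}b_s^q\ge1/36.\tag{25}$$

*Step 3: Independent marks.* Independently for each site and each $s\in\mathcal S$, place an *$s$-mark* on the site with probability $\rho_s=\frac122^{-(s+2)D}$. Let $X'_z$ be the largest $y_s$ among the marks at $z$, and let $X'_z=0$ if there is none.

Let $x\ge0$. If $s$ is the least element of $\mathcal S$ with $y_s>x$, then
$$\mathbb P(X'_z>x)\le2\rho_s\le\mathbb P(X>y_s)\le\mathbb P(X>x).$$
If there is no such $s$, then $\mathbb P(X'_z>x)=0$. So $X_z$ stochastically dominates $X'_z$, and it suffices to find a heavy loop for the weights $X'$.

*Step 4: Speeds, durations and widths.* Let $\sigma_0=\sigma_I=1$, and let $\sigma_s=b_s^{q/2}$ for $0<s<I$. Define
$$v_s=\max_{0\le s'\le I}2^{-|s-s'|/2}\sigma_{s'}.$$
Since $\sum_s\sigma_s^2\le3$, these numbers satisfy
$$\sum_{s=0}^Iv_s^2\le9,\qquad v_{s'}\le2^{|s-s'|/2}v_s,\qquad\max\{b_s^{q/2},2^{-s/2},2^{-(I-s)/2}\}\le v_s\le1.\tag{26}$$
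For $s\in\mathcal S$, let $w_s=2^sv_s^{1/D}$, and let $r_s$ be the power of two with
$$R\,2^sv_s^{-d/D}\le r_s<2R\,2^sv_s^{-d/D}.$$
By (26) and $s\le I-s_0$,
$$w_s\ge1,\qquad r_s\le n,\qquad w_s/r_s\le v_s/R,\qquad r_sw_s^d\ge R\,2^{sD}.\tag{27}$$
Furthermore, $r_{s'}/r_s\ge\frac122^{(s'-s)/2}\ge4$ whenever $s<s'$ belong to $\mathcal S$.

*Step 5: Construction of a curve.* We build a continuous piecewise linear curve $\gamma:[0,n]\to\mathbb R^d$, starting from $\gamma\equiv0$. The scales $s\in\mathcal S$ are processed in decreasing order.

At scale $s$, divide $[0,n]$ into blocks of length $r_s$. A block is *free* if its interior contains no time selected at an earlier stage. The breakpoints created below are selected times or endpoints of blocks, and the block partitions are nested. Hence $\gamma$ is affine on each free block. A free block is *active* if $\|\gamma'\|\le1/(2\sqrt d)$ on it.

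The *candidates* of an active block are the sites $(t,u)$ with $t$ in the middle half of the block and $\|u-\gamma(t)\|_\infty\le w_s$. If some candidate has an $s$-mark, select the first such $(t,u)$ in a fixed ordering. Then add to $\gamma$ the tent function that equals $u-\gamma(t)$ at $t$, vanishes at the endpoints of the block and outside it, and is affine on either side of $t$.

The construction has three properties.

(i) *The selected sites lie on a loop.* By (27), a tent at scale $s$ has slope of norm at most
$$4\sqrt d\,w_s/r_s\le4\sqrt d\,v_s/R\le1/(2\sqrt d).$$
Tents are added only on active blocks. Hence $\|\gamma'\|\le1/\sqrt d$, and so $\|\gamma'\|_1\le1$, at every stage. Later tents vanish at $0$, at $n$, and at all previously selected times. The selected sites therefore have distinct times and lie on the graph of the final curve, as do $(0,0)$ and $(n,0)$. Consecutive ones satisfy $\|u-u'\|_1\le|t-t'|$, so one loop visits them all.

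(ii) *The energy stays small.* On an active block, $\gamma'$ is constant before the tent is added, and the derivative of the tent has integral zero. The two are orthogonal in $L^2$. At every stage, (26) gives
$$\int_0^n\|\gamma'\|^2dt\le n\sum_s\frac{16d\,v_s^2}{R^2}\le\frac{144d}{R^2}\,n.$$
The times with $\|\gamma'\|>1/(2\sqrt d)$ thus have measure at most $576d^2n/R^2<n/6$.

(iii) *At least half of the blocks at each scale are active.* Before scale $s$, at most $\sum_{s'\in\mathcal S,\,s'>s}n/r_{s'}\le n/(3r_s)$ times have been selected. So at most one third of the blocks are not free. By (ii), at most one sixth are free but not active.

*Step 6: The weight collected.* By (27), an active block has at least $r_sw_s^d/2\ge R\,2^{sD}/2$ candidates. The active blocks and their candidates are determined by the marks of the larger scales, which are independent of the $s$-marks. Conditionally on those earlier marks, each active block yields a selected site with probability at least $c_1=1-\exp(-R/4^{D+1})$.

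That site has weight at least $y_s=2^sb_s/4$. Therefore
$$\mathbb EL(n)\ge c_1\sum_{s\in\mathcal S}\frac{n\,y_s}{2r_s}\ge\frac{c_1n}{16R}\sum_{s\in\mathcal S}b_sv_s^{d/D}\ge\frac{c_1n}{16R}\sum_{s\in\mathcal S}b_s^q.$$
The last step uses $v_s\ge b_s^{q/2}$ and $1+qd/(2D)=q$. Now apply (25). ∎

## Appendix F: Proof of Theorem 2

The lower bound is (5). For $0<p\le1$, let $r(p)$ be the least integer $r\ge1$ with $p\,rV(r)\ge1$, and put $1/r(0)=0$.

**Lemma 5 (Rare Pauses).** *Suppose pairs $(k,i)$ with $1\le i\le n$ are marked at random. Assume that, for every $h$, any $h$ pairs with distinct iteration indices are all marked with probability at most $p^h$. Then the largest number $P_n$ of marked pairs on a walk satisfies*
$$\mathbb EP_n\le10\ln(2A)\,n/r(p)+5\ln(1+Knp).\tag{28}$$

**Proof.** The cases $p=0$ and $r(p)=1$ are immediate. Otherwise let $\rho=r(p)-1\ge r(p)/2$ and $\theta=\ln(2A)/\rho$. We have $p\rho V(\rho)<1$. Also $V(j\rho)\le A^{j-1}V(\rho)$, because $j\le2^{j-1}$. Hence
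$$p\sum_{t\ge1}V(t)e^{-\theta t}\le p\rho V(\rho)\sum_{j\ge1}A^{j-1}e^{-\theta(j-1)\rho}\le2.$$

Call a set of pairs a *chain* if it lies on a walk. Every subset of a chain is a chain. So $(5/4)^{P_n}$ is at most the sum of $4^{-h}$ over all fully marked chains, where $h$ is the size of the chain.

A nonempty chain has at most $Kn$ choices for its first pair, and at most $V(t)$ choices for the next node after a gap of $t$ iterations. Its gaps add up to at most $n$. Thus
$$\mathbb E(5/4)^{P_n}\le1+\frac{Knp}4\,e^{\theta n}\sum_{h\ge1}2^{-(h-1)}\le(1+Knp)e^{\theta n}.$$
Jensen's inequality and $\ln(5/4)>1/5$ give (28). ∎

For each $x>0$, mark the pairs with $X_{k,i}>x$, and call the resulting maximum $P_n(x)$. By (3), $T_n\le\int_0^\infty P_n(x)\,dx$. The function $K\,\mathbb P(X>x)$ is integrable and dominates $\mathbb EP_n(x)/n$. The reverse Fatou lemma and (28) therefore give
$$\Gamma\le10\ln(2A)\int_0^\infty\frac{dx}{r(\mathbb P(X>x))}.$$

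Let $n_s=2^sV(2^s)$. If $r(p)\le2^S$, the least $s$ with $2^s\ge r(p)$ satisfies $pn_s\ge1$ and $1/r(p)\le2^{1-s}$. If $r(p)>2^S$, then $pn_S<1$ and $1/r(p)\le pK=2^{-S}pn_S$. In both cases,
$$\frac1{r(p)}\le2\sum_{s\le S}2^{-s}\min\{1,pn_s\}.$$
Integrating and using (6) proves (13). ∎

## Appendix G: Proof of Theorem 3

In the periodic model (14), shift the iteration index by an integer chosen uniformly modulo $\mathrm{lcm}(N_1,\dots,N_K)$. This changes $T_n$ by an amount bounded in $n$, and it makes the array stationary. Hence (4) and (5) apply. When the $N_k$ are pairwise coprime, the Chinese remainder theorem shows that the phases of the nodes are independent.

Mark the pairs $(k,i)$ at which a full gradient is computed. Let $r=r_N\le N$, let $\mathcal B$ be a ball of radius $r$ with $V(r)$ nodes, and let $Y$ count the marks in $\mathcal B\times\{1,\dots,r\}$. Then
$$\mathbb EY=\sum_{k\in\mathcal B}\frac r{N_k}\ge\frac12,\qquad\Gamma\ge\frac N{3r}\,\mathbb P(Y>0).\tag{29}$$

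*Part (a).* Independence gives $\mathbb P(Y=0)\le e^{-\mathbb EY}\le e^{-1/2}$. With (29), this proves the lower bound.

For the upper bound, (3) and (4) give $\Gamma\le2+2N\,\mathbb EP_n/n$ for every $n$. In the loopless model, apply Lemma 5 with $p=1/N$ and let $n\to\infty$. This gives $\Gamma\le2+20\ln(2A)N/r$.

In the coprime model, no node is marked twice within $N$ consecutive iterations. So Lemma 5 applies with $p=1/N$ and $n=N$, and
$$\Gamma\le2+20\ln(2A)\,N/r+10\ln(1+K).$$
Here the sizes are distinct, so $K\le2N$. By (17), $\ln(1+K)\le\sqrt K\le3N/r$. Since $N/r\ge1$, the upper bound follows in both models.

*Part (b).* Let $g_{k\ell}=\gcd(N_k,N_\ell)$. The pairs $(k,i)$ and $(\ell,i')$ can both be marked only if $g_{k\ell}$ divides $i-i'$, and the probability is then $g_{k\ell}/(N_kN_\ell)$. At most $r(r/g_{k\ell}+1)$ pairs $(i,i')$ in the window qualify. Therefore
$$\mathbb EY^2\le(\mathbb EY)^2+\sum_{k\in\mathcal B}\frac r{N_k}\sum_{\ell\in\mathcal B}\frac{g_{k\ell}}{N_\ell}.$$

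Fix $k$ and a divisor $g$ of $N_k$. The numbers $N_\ell/g$ with $g_{k\ell}=g$ are distinct positive integers within a factor of two of one another, so their reciprocals add up to at most $2$. Hence $\mathbb EY^2\le(\mathbb EY)^2+2\tau\,\mathbb EY$, and
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac1{1+4\tau}\ge\frac1{5\tau}.$$
With (29), this proves (16). ∎

## Appendix H: Proof of Theorem 4

*Step 1: Expectations.* A connected set of $n$ sites containing the origin is covered by a closed lattice walk of at most $2n$ steps around a spanning tree. Listing the sites in order of first visit gives a tour. So $G_n\le W(2n)$, and $\mathbb EG_n\le Cn\Psi(n)$ by Lemma 3 and (9).

For the lower bound it suffices to treat directed paths, which form the smallest class. The shear $(t,u)\mapsto(t,u+t(1,\dots,1))$ is a bijection of $\mathbb Z^D$. It sends each step of a loop to a nonnegative vector whose coordinates add up to at most $D+1$. Hence $\mathbb EG_n\ge\mathbb EL(n')$ whenever $(D+1)n'+1\le n$.

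Take the largest such power of two $n'$, and apply Lemma 4 and (9). If $n\le D+1$, use $\mathbb EG_n\ge\mathbb EX=b_0$ instead. In both cases $\mathbb EG_n\ge cn\Psi(n)$.

*Step 2: An almost sure upper bound.* Suppose $\|X\|_*<\infty$, and let $e_1$ be the first coordinate vector. For integers $a<a'$, consider nearest-neighbor lattice walks from $ae_1$ to $a'e_1$ with at most $3(a'-a)$ steps. Let $Y_{a,a'}$ be the largest total weight of the distinct visited sites whose first coordinate lies in $[a,a')$.

Concatenation shows that this family is superadditive. It is stationary under the ergodic shift by $e_1$. By Lemmas 1 and 3,
$$\mathbb EY_{0,n}\le\mathbb EW(4n)\le Cn\|X\|_*.$$
Kingman's theorem [21] now shows that $Y_{0,n}/n$ and $Y_{-n,0}/n$ both converge almost surely to $\sup_n\mathbb EY_{0,n}/n$.

Adding a straight segment of $n$ steps after, or before, the closed walk of Step 1 gives $G_n\le Y_{0,n}+Y_{-n,0}$. Hence
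$$\limsup_{n\to\infty}G_n/n\le C\|X\|_*\quad\text{almost surely.}\tag{30}$$

*Step 3: Convergence.* For bounded weights, $G_n/n$ converges to a constant almost surely and in $L^1$. For animals and self-avoiding paths, this is the theorem of Gandolfi and Kesten [13]. For directed paths, $\mathbb EG_n$ is superadditive, and changing the weights on one hyperplane of constant coordinate sum changes $G_n$ by a bounded amount. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma then give the claim.

Let $g(y)$ be this limit for the weights $\min\{X_z,y\}$, where $y>0$, and let $g=\sup_yg(y)$. Step 1 and Lemma 1 give $g(y)\asymp\|\min\{X,y\}\|_*$. By monotone convergence, $g\asymp\|X\|_*$. Also, $\liminf_nG_n/n\ge g$ almost surely. This completes the proof when $\|X\|_*=\infty$.

If $\|X\|_*<\infty$, apply (30) to the weights $(X_z-y)_+$. Almost surely,
$$\limsup_{n\to\infty}G_n/n\le g(y)+C\|(X-y)_+\|_*.$$
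The last term tends to zero as $y\to\infty$, by dominated convergence in (10). Thus $G_n/n\to g$ almost surely. ∎

## References

[1] K. Yuan, B. Ying, J. Liu, and A. H. Sayed, "Variance-reduced stochastic learning by networked agents under random reshuffling," arXiv:1708.01384, 2017.

[2] B. Ying, K. Yuan, and A. H. Sayed, "Variance-reduced stochastic learning under random reshuffling," arXiv:1708.01383, 2017.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[4] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv:2502.14648, 2025.

[5] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

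[6] G. Begunov and A. Tyurin, "Do we need asynchronous SGD? On the near-optimality of synchronous methods," arXiv:2602.03802, 2026.

[7] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[8] S. Rajsbaum and M. Sidi, "On the performance of synchronized programs in distributed networks with random processing times and transmission delays," *IEEE Trans. Parallel Distrib. Syst.*, vol. 5, 1994.

[9] G. Neglia, G. Calbi, D. Towsley, and G. Vardoyan, "The role of network topology for distributed machine learning," in *Proc. IEEE INFOCOM*, 2019.

[10] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Systems*, vol. 41, 2002.

[11] Y. Zeng, A. Chaintreau, D. Towsley, and C. H. Xia, "Throughput scalability analysis of fork-join queueing networks," *Operations Research*, vol. 66, 2018.

[12] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, 1993.

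[13] A. Gandolfi and H. Kesten, "Greedy lattice animals II: Linear growth," *Ann. Appl. Probab.*, vol. 4, 1994.

[14] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, vol. 98, 2002.

[15] J. B. Martin, "Limiting shape for directed percolation models," *Ann. Probab.*, vol. 32, 2004.

[16] S. Ganguly, V. Ginsburg, and K. Nam, "Last passage percolation in hierarchical environments," arXiv:2411.08018, 2024.

[17] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[19] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[20] Q. Berger and N. Torri, "Entropy-controlled last-passage percolation," *Ann. Appl. Probab.*, vol. 29, 2019.

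[21] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[22] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *Proc. ALT*, 2020.

[23] M. Sekanina, "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, no. 412, 1960.
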